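# EXACT TRANSITION PROBABILITIES FOR INDEPENDENCE SAMPLERS, FROM BARKER TO METROPOLIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smith and Tierney expressed the $n$-step transition probabilities of the independence Metropolis sampler as a single integral. We show that their formula is the end point of a family of exact formulae, one for each acceptance function $g_a(z)=(z^a-z)/(z^a-1)$, $1<a\le\infty$. Barker's rule is $a=2$ and the Metropolis rule is the limit $a=\infty$. The result holds on any state space, for any target that is absolutely continuous with respect to the proposal. Up to constant factors, these are the only nondecreasing acceptance functions whose $n$-step densities satisfy a universal linear relation on triples of weights. For $a<\infty$ we deduce the spectrum and all asymptotic variances. For bounded, nonconstant weights we also find the leading error term between states whose weights lie below an explicit threshold. The paper ends with an exponential example.

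## 1. Introduction

Let $\Pi_1,\dots,\Pi_m$ be a distribution that we wish to simulate, let $P_1,\dots,P_m$ be one that we can simulate, and put $w_j=\Pi_j/P_j$. An independence sampler draws a proposal from $P$ at every step and moves according to

$$K_{ij}=P_j\,g(w_j/w_i),\qquad j\ne i. \tag{1}$$

Here $g$ is an *acceptance function*, by which we mean a nondecreasing map $g:(0,\infty)\to(0,1]$ with $g(z)=zg(1/z)$. The last condition makes the chain reversible with respect to $\Pi$. The two classical choices are the Metropolis rule $\min(1,z)$ and the rule $z/(1+z)$ of Barker (1965). Both belong to the family

$$g_a(z)=\frac{z^a-z}{z^a-1}\quad(1<a<\infty),\qquad g_\infty(z)=\min(1,z), \tag{2}$$

where $g_a(1)=1-1/a$. Agrawal, Vats, Łatuszyński and Roberts (2023) introduced these generalized Barker functions, for $a\ge2$, for use with intractable targets.

For the Metropolis rule much is known exactly. Liu (1996) diagonalized (1). Smith and Tierney (1996) proved that on a general state space the $n$-step kernel is

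$$p_n(x,dy)=T_n(w(x),w(y))\,\Pi(dy)+\lambda^n(w(x))\,\delta_x(dy), \tag{3}$$

where $\lambda(u)$ is the probability of rejection from a state of weight $u$, and

$$T_n(u,u')=\int_{u\vee u'}^\infty\frac{n\lambda^{n-1}(v)}{v^2}\,dv. \tag{4}$$

Gåsemyr (2006) and Atchadé and Perron (2007) determined the spectrum. Wang (2022) obtained exact convergence rates, and Deligiannidis, Jacob, Khribch and Wang (2024) found the exact total variation distance between two copies of the chain.

Beyond this sampler, the exact results that we know of concern mainly the worst starting point. Yang and Liu (2023) found the worst-case rate of a multiple-try sampler whose kernel still depends on the larger of two weights. Bertholom, Douc and Roueff (2026) did the same for iterated importance resampling, with a diffuse target and bounded weights. With one proposal, that algorithm is Barker's sampler. We know of no counterpart of (4) for Barker's rule, or for any $g_a$ with $a<\infty$.

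Our main result supplies one for every $a$. The rejection probability still determines the answer, but it has to be evaluated at complex weights. For Barker's rule $\lambda(u)=\int u/(u+w)\,dP$, and we shall find that (3) holds with

$$T_n(u,u')=\frac2\pi\int_0^\infty\frac{v^2}{(u^2+v^2)(u'^2+v^2)}\,\frac{\operatorname{Im}\lambda^n(iv)}{\operatorname{Im}\lambda(iv)}\,dv .$$

The starting point is that (2) makes the kernel a divided difference. On a finite space, the symmetrized form of $K-I$ is then one of the commuting matrices of Owusu, Wagh and Yuzbashyan (2009, equation (21)), whose eigenvectors go back to Gaudin (1976). The algebra of Proposition 1 is therefore theirs, although we prove it afresh. Eigenvectors of the same shape, combined with contour integrals, were used by Bovier and Faggionato (2005) for a different chain, the REM-like trap model.

Section 2 treats finite state spaces. Section 3 proves the general formula and derives asymptotic variances. Section 4 shows that the structure behind the formula characterizes the family (2). Section 5 deals with the spectrum and rates of convergence, and Section 6 with an example.

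## 2. Discrete case

For any acceptance function, define

$$k(u,u')=\frac{g(u'/u)}{u'}=\frac{g(u/u')}{u},$$

so that $K_{ij}=k(w_i,w_j)\Pi_j$ for $j\neq i$. Now let $g=g_a$ with $a<\infty$, and put $\alpha=1-1/a$. Then

$$k(u,u')=L(u^a,u'^a),\qquad\text{where}\quad L(z,t)=\frac{z^\alpha-t^\alpha}{z-t},$$

with the derivative understood at $z=t$. We allow $z$ to range over $\Omega=\mathbb C\setminus(-\infty,0]$, using the principal power. Values on the negative axis are always limits from above.

Let $\mu$ be the distribution of $w^a$ under $\Pi$, and set

$$\ell(z)=1-\int L(z,t)\,\mu(dt),\qquad e_z(t)=\frac1{t-z},\qquad G(z)=\int e_z(t)\,\mu(dt).$$

The rejection probability is $\lambda(u)=\ell(u^a)$. Here a proposal of the current state is treated like any other, and so is accepted with probability $g(1)$. Since $g_a$ is strictly increasing, so is $\ell$ on $[0,\infty)$. On functions of $w^a$ the chain acts by

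$$Kf(s)=f(s)+\int L(s,t)\{f(t)-f(s)\}\,\mu(dt). \tag{5}$$

For the two propositions below, assume that $w_1>\dots>w_m>0$ and write $t_i=w_i^a$. Ties are covered in Section 3. On each interval $(t_{j+1},t_j)$, $G$ increases from $-\infty$ to $\infty$, so it has exactly one zero $\eta_j$ there.

**Proposition 1.** The eigenvalues of $K$ other than $1$ are $\ell(\eta_1)>\dots>\ell(\eta_{m-1})$. The vector with components $1/(t_i-\eta_j)$, $1\le i\le m$, is a right eigenvector for $\ell(\eta_j)$.

This rests on one identity, which does not require $\mu$ to be discrete.

**Lemma 1.** If $z\ne0$ lies outside the support of $\mu$, then for $s\ge0$, $s\ne z$,

$$Ke_z(s)=\ell(z)\,e_z(s)+G(z)\,L(z,s). \tag{6}$$

*Proof of Lemma 1.* We have

$$L(s,t)\{e_z(t)-e_z(s)\}=(s^\alpha-t^\alpha)\,e_z(s)e_z(t)=L(z,s)e_z(t)-L(z,t)e_z(s).$$

Integrate with respect to $\mu(dt)$ and use (5).

*Proof of Proposition 1.* At $z=\eta_j$ the last term of (6) vanishes. This gives $m-1$ distinct eigenvalues, all less than $1$, and the proof is complete.

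The eigenvalues thus interlace the rejection probabilities $\lambda(w_i)$. By reversibility the eigenvectors are orthogonal in $L^2(\Pi)$, and $e_{\eta_j}$ has squared norm $G'(\eta_j)$. Expanding $K^n$ in this basis gives:

**Proposition 2.** For $n\ge0$,

$$K^{(n)}_{il}=\Pi_l\left\{1+\sum_{j=1}^{m-1}\frac{\ell^n(\eta_j)}{G'(\eta_j)(t_i-\eta_j)(t_l-\eta_j)}\right\}.$$

## 3. The general case

Let $\Pi$ and $P$ be probability measures on a measurable space $(E,\mathcal E)$, with $\Pi(dy)=w(y)P(dy)$ and $0\le w<\infty$. From $x$, the sampler proposes $y$ from $P$ and accepts it with probability $g(w(y)/w(x))$. A proposal of weight zero is always rejected. If $w(x)=0<w(y)$, the acceptance probability is $g(\infty)$, and accordingly $k(0,u')=g(\infty)/u'$. The one-step kernel is (3) with $T_1=k$ and

$$\lambda(u)=1-\int k(u,w(y))\,\Pi(dy).$$

By the Chapman–Kolmogorov equation, (3) holds for every $n$ and every $g$ if we define $T_0=0$ and

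$$T_{n+1}(u,u')=\int k(u,w)T_n(w,u')\,d\Pi+\lambda(u)T_n(u,u')+k(u,u')\lambda^n(u') \tag{7}$$

for $u\ge0$, $u'>0$. Our task is to solve this recursion.

The terms of the sum in Proposition 2 are residues of $\ell^n(z)e_z(t_i)e_z(t_l)/G(z)$. Moving the contour onto the negative axis removes all reference to the roots $\eta_j$, and leads to the following definitions. For $a<\infty$ let

$$\gamma=\frac\pi a,\qquad c_a=\frac{\sin\gamma}{\gamma},\qquad h(z)=\frac1{1+z^a}.$$

For $a=\infty$ let $\gamma=0$ and $c_a=1$, and let $h$ be the indicator of $[0,1)$. For $v>0$ put

$$\Lambda(v)=\int h\!\left(\frac{w(y)}v\right)\left\{1-e^{-i\gamma}\,\frac{w(y)}v\right\}P(dy),\qquad D_n(v)=\sum_{j=0}^{n-1}\Lambda(v)^j\,\overline{\Lambda(v)}^{\,n-1-j}. \tag{8}$$

Since $(1+z)h(z)\le2$, we have $|\Lambda|\le2$ and $|D_n|\le n2^{n-1}$.

**Theorem 1.** Let $1<a\le\infty$. For every $x\in E$ and $n\ge1$, the independence sampler with acceptance function $g_a$ has $n$-step kernel

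$$p_n(x,dy)=T_n(w(x),w(y))\,\Pi(dy)+\lambda^n(w(x))\,\delta_x(dy),$$

where

$$T_n(u,u')=c_a\int_0^\infty h\!\left(\frac uv\right)h\!\left(\frac{u'}v\right)\frac{D_n(v)}{v^2}\,dv. \tag{9}$$

When $a=\infty$ we have $\Lambda=\lambda$ and $D_n=n\lambda^{n-1}$, so (9) reduces to the formula (4) of Smith and Tierney.

Two lemmas are needed. In both, $a<\infty$ and we keep the notation of Section 2. Note that $\mu(\{0\})=0$ and $\int t^{-1/a}\mu(dt)=P(w>0)\le1$.

**Lemma 2.** The function $\ell$ is bounded and analytic in $\Omega$, and continuous up to $(-\infty,0)$ from above. There is a constant $C$ such that $|L(z,s)|$ and $|1-\ell(z)|$ are at most $C|z|^{-1/a}$ for all $s\ge0$. For $\xi=v^a>0$,

$$\ell(-\xi)=\Lambda(v),\qquad \operatorname{Im}\ell(-\xi)=\xi^\alpha G(-\xi)\sin\gamma. \tag{10}$$

*Proof of Lemma 2.* The function $L(z,1)$ is continuous up to either side of the cut, including the origin, and is of order $|z|^{\alpha-1}$ at infinity. By homogeneity,

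$$|L(z,t)|\le C(|z|\vee t)^{-1/a}.$$

The bounds follow, and dominated convergence gives analyticity and continuity.

Next, $(-\xi)^\alpha=-v^{a-1}e^{-i\gamma}$. Using $d\Pi=w\,dP$,

$$1-\ell(-\xi)=\int\frac{w^{a-1}+v^{a-1}e^{-i\gamma}}{w^a+v^a}\,d\Pi=\int\frac{w^a+wv^{a-1}e^{-i\gamma}}{w^a+v^a}\,dP.$$

The last integral is $1-\Lambda(v)$. The imaginary part of the first gives the rest of (10). This completes the proof of Lemma 2.

The second lemma is the usual Stieltjes form of Cauchy's formula.

**Lemma 3.** Let $f$ be analytic in $\Omega$, real on $(0,\infty)$ and continuous up to $(-\infty,0)$ from above, with $|f(z)|\le C|z|^{-1/a}$. Then for $t>0$,

$$f(t)=-\frac1\pi\int_0^\infty\frac{\operatorname{Im}f(-\xi)}{t+\xi}\,d\xi.$$

*Proof of Lemma 3.* Integrate $f(z)/(z-t)$ around the annulus $\varepsilon<|z|<R$, slit along the negative axis. The two circles contribute $O(\varepsilon^{1-1/a})$ and $O(R^{-1/a})$. By reflection, the values of $f$ on the two sides of the slit are complex conjugates. Let $\varepsilon\to0$ and $R\to\infty$.

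*Proof of Theorem 1.* First let $a<\infty$. Define signed measures on $(0,\infty)$ by

$$\sigma_n(d\xi)=\pi^{-1}\operatorname{Im}\ell^n(-\xi)\,d\xi.$$

Since $\operatorname{Im}\Lambda^n=D_n\operatorname{Im}\Lambda$, (10) gives

$$\frac{\sigma_n(d\xi)}{G(-\xi)}=\frac{\sin\gamma}{\pi}\,D_n(\xi^{1/a})\,\xi^\alpha\,d\xi. \tag{11}$$

Substituting $\xi=v^a$, $s=u^a$ and $t=u'^a$, the right side of (9) becomes

$$U_n(s,t)=\int_0^\infty\frac{\sigma_n(d\xi)}{G(-\xi)(s+\xi)(t+\xi)}. \tag{12}$$

Clearly $U_0=0$. By (7), it is enough to prove that

$$U_{n+1}(s,t)=KU_n(\cdot,t)(s)+\ell^n(t)L(t,s),\qquad s\ge0,\ t>0. \tag{13}$$

Take $z=-\xi$ in Lemma 1, multiply by $\ell^n(-\xi)$ and take imaginary parts. The quantities $e_{-\xi}$, $Ke_{-\xi}$ and $G(-\xi)$ are real, so

$$\operatorname{Im}\ell^n(-\xi)\;Ke_{-\xi}(s)=\frac{\operatorname{Im}\ell^{n+1}(-\xi)}{s+\xi}+G(-\xi)\operatorname{Im}\{\ell^n(-\xi)L(-\xi,s)\}.$$

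Divide by $\pi G(-\xi)(t+\xi)$ and integrate over $\xi>0$.

By (11), the integrand in (12) is bounded, uniformly in $s\geq 0$, by a multiple of the integrable function $\xi^{\alpha-1}/(t+\xi)$. Fubini's theorem therefore turns the left side into $KU_n(\cdot,t)(s)$. The first term on the right gives $U_{n+1}(s,t)$. By Lemma 2, we may apply Lemma 3 to $f(z)=\ell^n(z)L(z,s)$, so the second term gives $-\ell^n(t)L(t,s)$. This proves (13).

Finally let $a\to\infty$. We have $g_a\to g_\infty$ pointwise, $0\le k(u,u')\le1/u'$ and $0\le T_n(u,u')\le n/u'$. As $1/w$ is $\Pi$-integrable, induction and dominated convergence show that the solution of (7) converges to the solution for $g_\infty$. In (8), $h(z)(1-e^{-i\gamma}z)$ converges boundedly to $\max(1-z,0)$. In (9), $h(u'/v)\le\min\{1,(v/u')^2\}$ for $a\ge2$. Hence (9) also passes to the limit, and Theorem 1 is proved.

**Remark.** The rule $\kappa g_a$, $0<\kappa<1$, is also covered. Add to $E$ a point of weight zero and propose it with probability $1-\kappa$. All other weights are then divided by $\kappa$.

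Formula (9) can be summed over $n$. Let $L^2_0(\Pi)$ be the space of real square integrable functions with mean zero.

**Corollary 1.** Let $1<a<\infty$ and $f\in L^2_0(\Pi)$, and put $\hat f(v)=\int f\,h(w/v)\,d\Pi$. For the stationary chain,

$$\lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{j=1}^nf(X_j)=\int\frac{1+\lambda(w)}{1-\lambda(w)}\,f^2\,d\Pi+2c_a\int_0^\infty\frac{\hat f(v)^2}{v^2\,|1-\Lambda(v)|^2}\,dv,$$

where both sides may be infinite.

*Proof of Corollary 1.* Let $\tau(dv)=c_a\hat f(v)^2v^{-2}dv$. Theorem 1 gives

$$\langle f,K^nf\rangle=\int\lambda^n(w)f^2\,d\Pi+\int D_n\,d\tau.$$

The case $n=1$, applied to $|f|$, justifies Fubini's theorem here and shows that $\tau$ is finite. The case $n=1$ also shows that $K$ is a positive operator. Summing, for $0\le z<1/2$,

$$\langle f,(I-zK)^{-1}f\rangle=\int\frac{f^2\,d\Pi}{1-z\lambda(w)}+\int\frac{z\,d\tau}{(1-z\Lambda)(1-z\bar\Lambda)}. \tag{14}$$

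By (8), $1-\Lambda$ is a nonnegative combination of $1$ and $e^{-i\gamma}$. So for $0\le z\le1$,

$$|1-z\Lambda|\ge\operatorname{Re}\{e^{i\gamma/2}(1-z\Lambda)\}\ge\cos(\gamma/2)\,\{1-z+z|1-\Lambda|\}.$$

Both sides of (14) are therefore analytic near $[0,1)$, and they agree on that interval. As $z\uparrow1$ the last integral tends to $\int|1-\Lambda|^{-2}d\tau$, by dominated convergence if this is finite and by Fatou's lemma if not. By the spectral theorem and monotone convergence, the asymptotic variance is the limit of $2\langle f,(I-zK)^{-1}f\rangle-\|f\|^2$. The result follows.

## 4. Other acceptance functions

In (4), the function $T_n$ of two weights reduces to a function of one, since $T_n(u_1,u_3)=T_n(u_2,u_3)$ whenever $u_3$ is the largest of the three. For $a<\infty$ there is a similar reduction. Partial fractions in (12) give

$$(u_2^a-u_3^a)T_n(u_2,u_3)+(u_3^a-u_1^a)T_n(u_3,u_1)+(u_1^a-u_2^a)T_n(u_1,u_2)=0. \tag{15}$$

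Say that $g$ has the *three-point property* if, for all distinct $u_1,u_2,u_3>0$, there is a nonzero real vector $(c_1,c_2,c_3)$ such that the solution of (7) satisfies

$$c_1T_n(u_2,u_3)+c_2T_n(u_3,u_1)+c_3T_n(u_1,u_2)=0$$

for all $n$, $\Pi$ and $P$.

**Theorem 2.** An acceptance function has the three-point property if and only if it equals $\kappa g_a$ for some $0<\kappa\le1$ and $1<a\le\infty$.

The theorem does not exclude exact formulae of some other kind for other rules.

*Proof of Theorem 2.* Sufficiency follows from (4), (15) and the Remark. For necessity we use only $n=1,2$.

Since $g(z)$ is nondecreasing and $g(z)/z$ is nonincreasing, $g$ is continuous. The kernel $k$ is therefore continuous. It is also symmetric, nonincreasing in each argument and homogeneous of degree $-1$, with $0<k(u,u')\le1/(u\vee u')$.

Let $(i,j,l)$ run over the cyclic permutations of $(1,2,3)$. Write $k_i=k(u_j,u_l)$ and $x_i=k(u_i,q)$. The case $n=1$ says that $\sum c_ik_i=0$. By (7),

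$$T_2(u_j,u_l)=2k_i+\int\{x_jx_l-k_i(x_j+x_l)\}\,\tilde\Pi(dq),$$

where $\tilde\Pi$ is the distribution of $w$ under $\Pi$. Every distribution with $\int q^{-1}\tilde\Pi(dq)\le1$ can occur, because $P$ may put its remaining mass on a point of weight zero. Take first $\tilde\Pi=\delta_2$, and then $\tilde\Pi=\varepsilon\delta_q+(1-\varepsilon)\delta_2$ with $\varepsilon$ small. This gives

$$\sum_i c_i\{x_jx_l-k_i(x_j+x_l)\}=0\qquad\text{for every }q>0. \tag{16}$$

At $q=u_i$, (16) reads

$$c_i(k_i-k_j)(k_i-k_l)=c_1k_1^2+c_2k_2^2+c_3k_3^2.$$

If the $k_i$ are distinct, these three equations determine $c$ up to a factor. If $k_1=k_2\ne k_3$, they give $c_3=0$, and then $\sum c_ik_i=0$ gives $c_1=-c_2$. In both cases

$$(c_1,c_2,c_3)\ \text{is proportional to}\ (k_2-k_3,\ k_3-k_1,\ k_1-k_2). \tag{17}$$

*Case 1: $g$ is not strictly increasing.* Then $k(\cdot,1)$ equals a constant $\kappa$ on an open interval not containing $1$. Choose distinct $u_1,u_2$ in this interval with $k(u_1,u_2)\ne\kappa$, which homogeneity makes possible, and take $u_3=1$. For any triple with $u_3=1$ and $k_1=k_2=\kappa\neq k_3$, (16) and (17) give

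$$\{k(u_1,q)-k(u_2,q)\}\,\{k(1,q)-\kappa\}=0\qquad\text{for every }q>0. \tag{18}$$

As $q\to0$, $k(u,q)\to g(\infty)/u$, so the first factor is nonzero for small $q$. Hence $\kappa=g(\infty)$, and $\{q:k(1,q)=\kappa\}$ is an interval $(0,z_0]$. Since $k(1,q)\le\kappa/q$, we have $z_0\le1$.

Suppose that $z_0<1$. Then (18) applies to $u_1=z_0^2$, $u_2=z_0$, because $k(z_0^2,z_0)=\kappa/z_0\neq\kappa$. For every $q>z_0$ it gives $k(z_0,q)=k(z_0^2,q)=\kappa/q$, that is, $k(z_0/q,1)=\kappa$. So $k(\cdot,1)=\kappa$ on all of $(0,1)$, a contradiction. Thus $z_0=1$ and $g=\kappa g_\infty$.

*Case 2: $g$ is strictly increasing.* Now $k$ is strictly decreasing in each argument, so the $k_i$ are always distinct. Define continuous functions

$$\psi(u)=\frac{k(1,2)-k(2,u)}{k(1,u)-k(2,u)},\qquad\varphi(u)=k(1,u)\psi(u),$$

so that $\psi(1)=\varphi(1)=0$ and $\psi(2)=1$. We claim that

$$\varphi(q)-\varphi(u)=k(u,q)\{\psi(q)-\psi(u)\}\qquad\text{for all }u,q>0. \tag{19}$$

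For $u=1,2$ this holds by construction. For any other $u$, take $(u_1,u_2,u_3)=(1,2,u)$ and write $\psi_i=\psi(u_i)$, $\varphi_i=\varphi(u_i)$. The nonzero vector with components $\psi_j-\psi_l$ is orthogonal to $(1,1,1)$ and to $(k_1,k_2,k_3)$. By (17) we may take $c_i=\psi_j-\psi_l$, and then $c_ik_i=\varphi_j-\varphi_l$. Equation (16) becomes

$$\sum_i(\varphi_i-x_i\psi_i)(x_l-x_j)=0.$$

So the three vectors $(1,\,x_i,\,\varphi_i-x_i\psi_i)$ are linearly dependent. The first two are independent, as $x_1\ne x_2$, and they are orthogonal to $(-\varphi(q),\psi(q),1)$. The third is therefore orthogonal to it too, which is (19).

A solution of the linear equation (19) that vanishes at $1$ and $2$ vanishes everywhere, since $k(1,q)\ne k(2,q)$. Every solution is thus a constant vector plus a multiple of $(\psi,\varphi)$. By homogeneity, $u\mapsto(\psi(vu),v\varphi(vu))$ is a solution for each $v>0$. Hence

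$$\psi(vu)=\psi(v)+b(v)\psi(u),\qquad\varphi(vu)=\varphi(v)+v^{-1}b(v)\varphi(u), \tag{20}$$

where $b(v)=\psi(2v)-\psi(v)$.

The rest is a familiar argument from the theory of homogeneous means. By (20), the continuous function $b$ is multiplicative with $b(1)=1$, so $b(v)=v^a$ for some real $a$. Put $Q_a(u)=\int_1^uv^{a-1}dv$. Exchanging $u$ and $v$ in (20) shows that $\psi$ is a multiple of $Q_a$ and $\varphi$ is a multiple of $Q_{a-1}$. When an exponent is zero, the same conclusion follows from Cauchy's functional equation.

So $k(1,u)$ is a nonzero multiple of $Q_{a-1}(u)/Q_a(u)$. For $a\le1$ this ratio is unbounded as $u\to0$, whereas $k(1,u)\le1$. Therefore $a>1$, and $g(u)=uk(1,u)=\kappa g_a(u)$ with $\kappa=g(\infty)\le1$. This completes the proof of Theorem 2.

## 5. Spectrum and rates of convergence

In this section $g=g_a$ with $1<a<\infty$. Let $S$ be the support of $\mu$. Let $Z$ consist of the accumulation points of $S$ and the real zeros of $G$ outside $S$. Let $Z'$ be the set of $t$ for which $\{w^a=t\}$ can be split into two sets of positive $\Pi$-measure.

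**Theorem 3.** The spectrum of $K$ on $L^2_0(\Pi)$ is the closure of $\ell(Z\cup Z')$.

For the Metropolis rule, the spectrum lies within the essential range of the rejection probability. For $a<\infty$, a gap in that range may contain an eigenvalue.

*Proof of Theorem 3.* Let $M$ be multiplication by $w^a$. Define $Af=Mf-\int Mf\,d\Pi$ for those $f\in L^2_0(\Pi)$ with $Mf\in L^2(\Pi)$. This operator is symmetric and nonnegative. For $\xi>0$, direct substitution shows that $A+\xi$ has on $L_0^2(\Pi)$ the bounded inverse

$$R_\xi f=\frac1{w^a+\xi}\left\{f-\frac1{G(-\xi)}\int\frac{f\,d\Pi}{w^a+\xi}\right\}.$$

Hence $A$ is self-adjoint.

By Theorem 1, $L=U_1$. Integrating (12) with $n=1$ against $\mu$, and noting that $\sigma_1\ge0$, we get

$$1-\ell(s)=\int_0^\infty\frac{\sigma_1(d\xi)}{s+\xi},\qquad s\ge0. \tag{21}$$

The same representation of $L$ gives

$$\langle f,(I-K)f\rangle=\tfrac12\iint k(w(x),w(y))\{f(x)-f(y)\}^2\,\Pi(dx)\Pi(dy)=\int_0^\infty\langle f,R_\xi f\rangle\,\sigma_1(d\xi).$$

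Comparison with (21) shows that $K=\ell(A)$ on $L_0^2(\Pi)$. As $\ell$ is continuous on $[0,\infty)$, it remains to show that $A$ has spectrum $Z\cup Z'$.

Regarded as an operator on $L^2(\Pi)$, $R_1$ annihilates constants and differs from $(M+1)^{-1}$ by an operator of rank one. By Weyl's theorem, $A$ and $M$ have the same essential spectrum. It consists of the accumulation points of $S$ and some points of $Z'$. The rest of the spectrum of $A$ consists of eigenvalues.

Suppose then that $\eta$ is not an accumulation point of $S$. The equation $Af=\eta f$ says that $(w^a-\eta)f$ is constant. If $\eta\in S$, then $\{w^a=\eta\}$ has positive measure, so the constant is zero. A nonzero solution with mean zero then exists exactly when $\eta\in Z'$. If $\eta\notin S$, then $f$ is a multiple of $1/(w^a-\eta)$, which has mean zero exactly when $G(\eta)=0$. This proves Theorem 3.

Now suppose that $w$ has finite essential supremum $w^*$ and is not $\Pi$-almost surely constant. Between two neighbouring isolated points of $S$ there is a zero of $G$, so $Z$ is not empty.

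We use the Nevanlinna representation of the reciprocal of a Stieltjes transform (Maassen, 1992, Proposition 2.2). Since $\mu$ has finite variance, there is a finite positive measure $\nu$ on the real line such that

$$\frac1{G(z)}=\bar t-z-\int\frac{\nu(d\eta)}{\eta-z},\qquad \operatorname{Im}z>0, \tag{22}$$

where $\bar t$ is the mean of $\mu$.

The support of $\nu$ is $Z$. Indeed, near a real point outside $Z$, $1/G$ is analytic and real on the axis, so $\nu$ vanishes there by Stieltjes inversion. Conversely, near a point outside the support of $\nu$, $G$ is meromorphic, free of zeros and real on the axis. So $S$ is locally finite there, and the point is not in $Z$.

Define

$$\eta^*=\max Z,\qquad\zeta=(\eta^*)^{1/a},\qquad\rho=\lambda(\zeta),\qquad J_n=\int\ell^n(\eta)\,\nu(d\eta).$$

We have $\zeta=w^*$ unless the largest point of $S$ is isolated, in which case $\zeta<w^*$. Also $\Pi(w<\zeta)>0$. To see this, note that at most one point of $S$ exceeds $\eta^*$. If none lay below $\eta^*$, then $S$ would be finite, so $\eta^*\notin S$, and $w$ would be constant.

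**Theorem 4.** Let $1<a<\infty$, let $w$ be essentially bounded and not $\Pi$-almost surely constant, and let $0<w(x)<\zeta$. For every $B\in\mathcal E$ with $\Pi(B)>0$ and $\sup_Bw<\zeta$,

$$p_n(x,B)-\Pi(B)\sim\frac{J_n}{\zeta^a-w(x)^a}\int_B\frac{\Pi(dy)}{\zeta^a-w(y)^a}\qquad\text{as }n\to\infty. \tag{23}$$

Moreover, $J_n^{1/n}\to\rho$ and $\|p_n(x,\cdot)-\Pi\|_{TV}^{1/n}\to\rho$.

*Proof of Theorem 4.* Since $\ell$ is continuous and strictly increasing, $J_n^{1/n}\to\ell(\eta^*)=\rho$, and the probability measures $\ell^n\nu/J_n$ converge weakly to $\delta_{\eta^*}$.

Formula (22) extends to $z=-\xi<0$, where it reads

$$\frac1{G(-\xi)}=(s+\xi)+(\bar t-s)-\int\frac{\nu(d\eta)}{\eta+\xi}. \tag{24}$$

The left side is positive, so letting $\xi\to0$ gives $\int\eta^{-1}\nu(d\eta)\le\bar t$.

Put $F=\ell^n$, and denote divided differences by square brackets. Lemma 3, applied to $1-F$, gives $1-F(t)=\int(t+\xi)^{-1}\sigma_n(d\xi)$. Substituting (24) in (12), we obtain for $s,t>0$

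$$U_n(s,t)=1-F(t)+(\bar t-s)F[s,t]+\int F[s,t,\eta]\,\nu(d\eta). \tag{25}$$

Fix $s=w(x)^a$. Choose $b<b'<\eta^*$ with $s\le b$ and $w^a\le b$ on $B$, and let $0<t\le b$. By (21), $\int\xi^{-1}\sigma_1(d\xi)\le1$, and so

$$0\le\ell[s,t]\le\frac1s,\qquad0\le\ell[t,\eta]\le\frac1\eta,\qquad|\ell[s,t,\eta]|\le\frac1{s\eta}.$$

For $\eta\le b'$, the Leibniz rule for divided differences now gives

$$0\le F[s,t]\le\frac{n\,\ell^{n-1}(b')}s,\qquad|F[s,t,\eta]|\le\frac{n^2\ell^{n-2}(b')}{s\eta}.$$

For $\eta>b'$ we use instead

$$F[s,t,\eta]=\frac{F(\eta)-F(t)-(\eta-t)F[s,t]}{(\eta-s)(\eta-t)}.$$

Thus, uniformly in $0<t\le b$,

$$U_n(s,t)-1=\int_{\eta>b'}\frac{\ell^n(\eta)\,\nu(d\eta)}{(\eta-s)(\eta-t)}+O\{n^2\ell^n(b')\}=\frac{J_n\{1+o(1)\}}{(\eta^*-s)(\eta^*-t)}.$$

The point mass in (3) has size $\ell^n(s)=o(J_n)$. Integration over $B$ proves (23). Since an admissible $B$ exists, (23) also gives the lower bound on the total variation rate.

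For the upper bound, iterate (13) and use the symmetry of $U_n$:

$$U_n(s,\cdot)=\sum_{j=0}^{n-1}\ell^j(s)\,K^{n-1-j}L(s,\cdot).$$

The process $w(X_n)^a$ is itself an independence sampler, with target $\mu$, and for it $Z'$ is empty. By Theorem 3, $K$ has norm $\rho$ on $L^2_0(\mu)$. The function $L(s,\cdot)$ has mean $1-\ell(s)$ and is bounded by $1/w(x)$. Hence $U_n(s,\cdot)$ is within $n\rho^{n-1}/w(x)$ of the constant $1-\ell^n(s)$ in $L^2(\mu)$. So the total variation distance is $O(n\rho^n)$, which completes the proof of Theorem 4.

For the Metropolis rule, Wang (2022) showed under Lipschitz conditions that every starting point has the worst-case rate. Theorem 4 treats the corresponding question for $a<\infty$, with no smoothness assumption. When $w^*$ is an isolated value of the weight, the rate from the points covered by the theorem is strictly smaller than $\lambda(w^*)$.

## 6. An example: exponential target

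We return to the example of Smith and Tierney. The target has density $e^{-x}$ on $[0,\infty)$ and the proposal has density $\theta e^{-\theta x}$, with $0<\theta<1$. For the Metropolis rule they found that $\Pr\{X_n>y\mid X_0=x\}-e^{-y}$ is of order $\rho^n/n$ for $x,y>0$, where $\rho=1-\theta$.

Let $1<a<\infty$ and $\beta=a(1-\theta)$. Then $w(x)^a=\eta^*e^{-\beta x}$ with $\eta^*=\theta^{-a}$, and $\rho=\lambda(1/\theta)$. The measure $\mu$ has distribution function $(t/\eta^*)^{1/\beta}$ on $[0,\eta^*]$. Its density $\mu'$ extends analytically across $\eta^*$, with $\mu'(\eta^*)=1/(\beta\eta^*)$.

Writing $\mu'(t)=\mu'(z)+\{\mu'(t)-\mu'(z)\}$ for $t$ near $\eta^*$, we see that $G(z)-\mu'(z)\log(z-\eta^*)$ is analytic near $\eta^*$. So $1/G$ is continuous on a closed upper half-disc about $\eta^*$. By Stieltjes inversion in (22), $\nu$ has a density there, equal to

$$\frac{\mu'(\eta)}{|G(\eta+i0)|^2}\sim\frac{\beta\eta^*}{\log^2(\eta^*-\eta)}\qquad\text{as }\eta\uparrow\eta^*.$$

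Put $d=\ell'(\eta^*)/\rho$. By (21), $\ell$ is concave, so $\ell(\eta^*-\varepsilon)\le\rho e^{-d\varepsilon}$. Substitute $\eta=\eta^*-v/n$ in $J_n$. The range $v>\sqrt n$ contributes $O(\rho^ne^{-d\sqrt n})$. On the remaining range $\log^2n/\log^2(v/n)\le4$, and dominated convergence gives

$$J_n\sim\frac{\beta\eta^*\rho^n}{d\,n\log^2n}.$$

Since $\ell'(\eta^*)=\lambda'(1/\theta)/(a\theta\eta^*)$, Theorem 4 yields, for $x,y>0$,

$$\Pr\{X_n>y\mid X_0=x\}-e^{-y}\sim\frac{a^2\theta(1-\theta)}{\lambda'(1/\theta)\,(1-e^{-\beta x})}\left(\int_y^\infty\frac{e^{-z}\,dz}{1-e^{-\beta z}}\right)\frac{\rho^{n+1}}{n\log^2n}. \tag{26}$$

For Barker's rule with $\theta=1/2$, the ingredients are elementary. The weight is uniform on $(0,2)$ under $P$, so Theorem 1 holds with

$$\lambda(u)=\frac u2\log\Big(1+\frac2u\Big),\qquad\Lambda(v)=\frac v2\arctan\frac2v+\frac{iv}4\log\Big(1+\frac4{v^2}\Big).$$

Here $\rho=\log2$, and (26) becomes

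$$\Pr\{X_n>y\mid X_0=x\}-e^{-y}\sim\frac{4}{2\log2-1}\cdot\frac{-\log(1-e^{-y})}{1-e^{-x}}\cdot\frac{(\log2)^{n+1}}{n\log^2n}.$$

Smith and Tierney used this example to show that the error need not behave like a constant times $\rho^n$, as some convergence diagnostics assume. By (26), the form of the correction also depends on the acceptance rule: a factor $1/\log^2n$ is present for every finite $a$, and absent for the Metropolis rule.
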